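# On the Margin Dimension and the Sample Complexity of the Choquet Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-additive Choquet integral on $m$ attributes has order $m^k$ parameters, which are tied together by monotonicity constraints. This paper asks how much these constraints help in learning. They have no effect on the VC dimension, which we determine exactly. At any fixed accuracy, however, they change the exponent: for fixed $k\ge 2$, order $m^{k-2}$ examples are necessary and, up to logarithmic factors, sufficient under every distribution. More generally, for $r$-monotone capacities with $r<k$, the number of instances that can be shattered with margin $\gamma$ is $\min\{m^{k-r-1}/\gamma^2,\,m^k\}$ up to logarithmic factors. The sample size bound is also attained in polynomial time. The main tool is a dimension-free construction of random vectors with prescribed moments.

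## 1 Introduction

The Choquet integral is a standard aggregation operator in decision making [1]. In machine learning, it provides models that are monotone and still capture interactions between attributes [2]. Since a general capacity has exponentially many parameters, one commonly uses $k$-additive capacities, in which at most $k$ attributes interact at a time.

Hüllermeier and Fallah Tehrani [3] asked how flexible these models are, given that their parameters are numerous but strongly constrained. They showed that the VC dimension lies between $\binom{m}{\lfloor m/2\rfloor}$ and $2^m$, and that it is at least $\binom mk$ in the $k$-additive case. An analogous exponential lower bound holds for the Sugeno integral [4]. These results suggest that monotonicity offers little protection against over-fitting. Yet the classifiers constructed in [3] separate the data by very small margins, so they do not tell us how many examples are needed for a given accuracy.

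For $k=2$, a bound logarithmic in $m$ follows from the known extreme points of the set of 2-additive capacities [5]. No such description is available for $k\ge3$ [6], and we know of no published bound for these models that improves on counting parameters. Related results on low-degree polynomials [7] and on monotone functions [8] assume the uniform distribution.

In this paper, we answer the question for every fixed $k\ge2$ and for arbitrary distributions. Up to logarithmic factors, the sample complexity is $m^{k-2}/\varepsilon^2$. A 3-additive model can thus be learned from a nearly linear number of examples, although its VC dimension is cubic. Each further order of monotonicity removes exactly one more power of $m$, until none is left. Supermodular capacities, for instance, have exponent $k-3$ when $k\ge3$.

The main difficulty is the upper bound, which cannot be obtained by bounding the $\ell_1$-norm of the parameters (Remark 1). Instead, we test the monotonicity constraints against random vectors that agree with a Gaussian vector in their low moments and differ from it in a prescribed way in the next one.

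Sections 2 and 3 introduce the models and the learning problem. Section 4 gives the exact VC dimension. The main result is proved in Section 5 and applied to learning in Section 6. Section 7 concludes the paper.

## 2 Capacities and the Choquet Integral

### 2.1 Orders of Additivity and Monotonicity

Let $X=\{1,\dots,m\}$ with $m\ge2$. A *capacity* is a monotone set function $\mu$ on $X$ with $\mu(\emptyset)=0$ and $\mu(X)=1$. Its Möbius transform $\mathbf m$ is determined by $\mu(B)=\sum_{T\subseteq B}\mathbf m(T)$. We represent subsets of $X$ by vertices of $[-1,1]^m$, with $+1$ indicating membership, and extend $\mu$ to the multilinear polynomial

$$F_\mu(s)=\sum_{T\subseteq X}\mathbf m(T)\prod_{i\in T}\frac{1+s_i}{2}.$$

Every multilinear polynomial has an expansion $F=\sum_T\hat F(T)\chi_T$, where $\chi_T(s)=\prod_{i\in T}s_i$. We write $\partial_S$ for the mixed derivative in the variables indexed by $S$.

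We call $\mu$ *$k$-additive* if $\mathbf m(T)=0$ for $|T|>k$, that is, if $\deg F_\mu\le k$. It is *$r$-monotone* if

$$\partial_SF_\mu\ge0\ \text{ on }[-1,1]^m\qquad\text{for }1\le|S|\le r.\tag{1}$$

This agrees with the classical definition [9]. By multilinearity, it suffices to check (1) at the vertices. Every capacity is 1-monotone, and the 2-monotone ones are the supermodular ones. If $\mathbf m\ge0$, then (1) holds for all $r$.

### 2.2 The Integral

For $x\in[0,1]^m$, let $s_t(x)$ be the vertex that represents $\{i: x_i>t\}$. For a multilinear polynomial $F$, put

$$\mathcal C_F(x)=\int_0^1F(s_t(x))\,dt.\tag{2}$$

The choice $F=F_\mu$ gives the Choquet integral

$$\mathcal C_\mu(x)=\sum_{T\ne\emptyset}\mathbf m(T)\min_{i\in T}x_i.\tag{3}$$

## 3 Learning with the Choquet Integral

We study the model classes

$$\mathcal F_{k,r}=\{\mathcal C_\mu-\beta\ :\ \mu\text{ is a $k$-additive, $r$-monotone capacity},\ \beta\in[0,1]\}.$$

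A model $f$ classifies $x$ as positive if $f(x)>0$. Thus $\mathcal F_{m,1}$ gives the class of [3], and $\mathcal F_{k,1}$ its $k$-additive version.

A learner receives $n$ independent examples from an unknown distribution on $[0,1]^m\times[-1,1]$. The risk of $f$ is $R(f)=\mathbb E\,\ell(f(x),y)$, where $\ell$ is convex and 1-Lipschitz in its first argument and $\ell(0,\cdot)$ is bounded. This covers the absolute, hinge and logistic losses. The *excess risk* of a predictor $h$ relative to a class $\mathcal F$ is $R(h)-\inf_{f\in\mathcal F}R(f)$.

The *Rademacher complexity* of $\mathcal F$ on instances $x^{(1)},\dots,x^{(n)}$ is

$$\operatorname{Rad}(\mathcal F)=\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(x^{(j)}),$$

where the $\sigma_j$ are independent uniform signs. Empirical risk minimization over $\mathcal F$ has expected excess risk at most $2\,\mathbb E\operatorname{Rad}(\mathcal F)$ [10, Chapter 26].

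## 4 The VC Dimension and the Margin Dimension

**Definition 1.** *Instances $x^{(1)},\dots,x^{(n)}$ are* shattered *by $\mathcal F$ if its classifiers realize all $2^n$ labelings. They are* shattered with margin $\gamma>0$ *if, for each $\sigma\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $\sigma_jf(x^{(j)})\ge\gamma$ for all $j$. The largest possible values of $n$ are, respectively, the* VC dimension $VC(\mathcal F)$ *and the* margin dimension $VC_\gamma(\mathcal F)$.

The margin dimension is a standard variant of the fat-shattering dimension. We first close the gap left in [3] by an elementary argument.

**Theorem 1.** *For $1\le k\le m$ and every $r\ge1$, we have $VC(\mathcal F_{k,r})=\sum_{j=1}^k\binom mj$. In particular, the VC dimension of the Choquet integral is $2^m-1$.*

*Proof.* Denote the sum by $D$. By (3) and $\sum_T\mathbf m(T)=1$, the class lies in an affine space of dimension at most $D$. On any $D+1$ instances, all models therefore satisfy a common equation $\sum_j\lambda_jf(x^{(j)})=a$ with $\lambda\neq0$. After a change of sign, either $a<0$, or $a=0$ and some $\lambda_j>0$. In both cases, no model is positive on exactly those instances with $\lambda_j>0$.

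For the lower bound, let $\mu_0$ have Möbius mass $1/D$ on each set $B$ with $1\le|B|\le k$. For these sets, consider the instances $x_B=\mathbf 1_B/(D\mu_0(B))\in[0,1]^m$. Given signs $\sigma_B$, Möbius inversion yields a unique $k$-additive set function $\nu$ with $\nu(\emptyset)=0$ and $\nu(B)=(1+\eta\sigma_B)\mu_0(B)$ on these sets. For small $\eta>0$, its $D$ masses are positive and $\nu(X)$ is close to 1. Put $\mu=\nu/\nu(X)$ and $\beta=1/(D\nu(X))$. Then $\mathcal C_\mu-\beta$ belongs to $\mathcal F_{k,r}$ and takes the value $\eta\beta\sigma_B$ at $x_B$. ∎

## 5 The Margin Dimension of the Choquet Integral

From now on, we fix $1\le r<k$ and put

$$d=k-r,\qquad\Lambda=(\log m)^{d^2-d+1}.$$

The letters $c$ and $K$ denote positive constants that depend only on $k$ and may change from line to line. We assume that $m$ is sufficiently large in terms of $k$.

**Theorem 2.** *There is $\gamma_0>0$, depending only on $k$, such that for all $0<\gamma\le\gamma_0$,*

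$$c\min\Big\{\frac{m^{k-r-1}}{\gamma^2},\,m^k\Big\}\ \le\ VC_\gamma(\mathcal F_{k,r})\ \le\ K\min\Big\{\frac{\Lambda\,m^{k-r-1}}{\gamma^2},\,m^k\Big\}.$$

*The lower bound holds even for binary instances. Moreover, on any $n$ instances,*

$$\operatorname{Rad}(\mathcal F_{k,r})\le K\sqrt{\Lambda\,m^{k-r-1}/n}.\tag{4}$$

The proof occupies the next four subsections.

### 5.1 Random Vectors with Prescribed Moments

Let $H\in(\mathbb R^m)^{\otimes j}$ be a tensor of order $j\ge2$. Splitting its $j$ indices into two non-empty groups turns $H$ into a matrix, called a *flattening*. Let $\|H\|$ be the largest operator norm of a flattening of $H$. For a symmetric tensor $Q$, define the dual norm

$$\|Q\|_*=\max\{\langle Q,H\rangle: H\text{ symmetric},\ \|H\|\le1\}.$$

Our first lemma adapts the input–output argument that Mingo and Speicher [11] use for graphs of matrices.

**Lemma 1.** *Consider a connected multigraph without loops on $l\ge2$ vertices. Let each vertex $v$ carry a tensor $V_v$ with one index for each incident edge and one free index. Let $W$ be the tensor of order $l$ obtained by multiplying the $V_v$ and summing over all edge indices. Then $\|W\|\le\prod_v\|V_v\|$.*

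*Proof.* A flattening of $W$ corresponds to a non-empty proper set $J$ of vertices. List first the vertices of $J$, by decreasing distance from $J^c$. Then list those of $J^c$, by increasing distance from $J$. Every vertex of $J$ has a later neighbor, namely the next vertex on a shortest path to $J^c$. Likewise, every vertex of $J^c$ has an earlier neighbor.

Direct all edges forward. Regard the free indices in $J$ as inputs and those in $J^c$ as outputs. Each vertex now has at least one incoming and one outgoing index. Hence $V_v$, viewed as a map from its incoming to its outgoing indices, has norm at most $\|V_v\|$. The flattening of $W$ is the composition of these maps in the listed order, each tensored with an identity, up to permutations of tensor factors. ∎

Matching moments by a polynomial of a Gaussian variable is a classical idea in one dimension [12]. What matters in the next lemma is that the admissible perturbation does not shrink with $m$.

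**Lemma 2.** *For each $d\ge2$ there is $c_d\in(0,1]$, independent of $m$, with the following property. Let $g$ be a standard Gaussian vector in $\mathbb R^m$, and let $H$ be a symmetric tensor of order $d$ with $\|H\|\le c_d$. Then there is a random vector $Z$, whose coordinates are polynomials in $g$ of degree at most $d-1$, such that*

$$\mathbb EZ^{\otimes j}=\mathbb Eg^{\otimes j}\quad(j<d),\qquad\mathbb EZ^{\otimes d}=\mathbb Eg^{\otimes d}+H.$$

*Proof.* Let $U=(U_2,\dots,U_d)$, where $U_j$ is a symmetric tensor of order $j$, and put $\|U\|=\max_j\|U_j\|$. Using Wick products, define the centered vector

$$Z_i=g_i+\sum_{j=2}^d\ \sum_{i_2,\dots,i_j}U_j(i,i_2,\dots,i_j)\ {:}g_{i_2}\cdots g_{i_j}{:}\ .$$

We compute its cumulant tensors $\kappa_l$, $2\le l\le d$, by the diagram formula [13, Chapter 7]. This formula expresses the joint cumulant of $l$ Wick products as a sum over perfect matchings of their factors. Only those matchings occur that never pair two factors of the same product and that connect all $l$ products. Each contributes the product of the covariances of its pairs.

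Consequently, $\kappa_l$ is a sum of tensors $W$ as in Lemma 1. Each vertex carries either some $U_j$ or the identity matrix $I$, which represents the term $g_i$. The number of summands depends only on $d$. We sort them by the number of vertices carrying some $U_j$.

- If there is none, all vertices have degree one. Connectedness forces $l=2$, and the contribution is $I$.
- If there is exactly one, the graph is a star centered at that vertex, so $j=l$. There are $l$ choices of the center and $(l-1)!$ matchings. The contribution is $l!\,U_l$.
- The remaining summands have degree at least two in $U$. Call their sum $E_l(U)$.

Thus

$$\kappa_l=\delta_{l2}I+l!\,U_l+E_l(U),$$

which also shows that $E_l(U)$ is symmetric. By Lemma 1 and multilinearity, there is $M\ge1$, depending only on $d$, such that for $\|U\|,\|U'\|\le\rho\le1$,

$$\|E_l(U)\|\le M\rho^2,\qquad\|E_l(U)-E_l(U')\|\le M\rho\,\|U-U'\|.$$

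Take $\rho=1/(2M)$ and $c_d=\rho/2$. Then

$$U\mapsto\Big(\frac{\delta_{ld}H-E_l(U)}{l!}\Big)_{l=2}^d$$

is a contraction of the closed ball of radius $\rho$ into itself. At its fixed point, $\kappa_l=\delta_{l2}I+\delta_{ld}H$. The claim follows, since the moment tensor of order $j$ equals $\kappa_j$ plus a universal polynomial in the lower cumulants. ∎

### 5.2 An Inequality for Monotone Capacities

Let $F$ be multilinear of degree at most $k$. For $|S|=r$, let $Q_S$ be the symmetric tensor of order $d$ such that $\langle Q_S,s^{\otimes d}\rangle$ is the homogeneous part of degree $d$ of $\partial_SF$. Every $k$-set has $\binom kr$ subsets of size $r$, so

$$F(s)=\sum_{|T|<k}\hat F(T)\chi_T(s)+\binom kr^{-1}\sum_{|S|=r}\chi_S(s)\,\langle Q_S,s^{\otimes d}\rangle.\tag{5}$$

The next result controls the tensors $Q_S$ simultaneously under a whole family of linear maps $A$. This will allow us to adapt $A$ to the data. For $d=2$, the argument is close to the truncated Gaussian rounding used in quadratic programming [14].

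**Proposition 1.** *Let $F=F_\mu-\beta$, where $\mu$ is $k$-additive and $r$-monotone and $\beta\in[0,1]$. Then*

$$\sum_{|T|<k}|\hat F(T)|\le K_0\,m^{(d-1)/2},\tag{6}$$

*where $K_0$ depends only on $k$. If $d=1$, the sum may be extended over all $T$. If $d\ge2$, then every symmetric matrix $A$ whose rows have Euclidean length at most $\sqrt2$ satisfies*

$$\sum_{|S|=r}\|A^{\otimes d}Q_S\|_*\le K_0\,(\log m)^{d(d-1)/2}.\tag{7}$$

*Proof.* Let $\Omega=[-\frac12,\frac12]^m$ and $y\in\Omega$. The polynomial $t\mapsto F(y+t\mathbf 1)$ has degree at most $k$ and is bounded by 1 on $[-\frac12,\frac12]$. Its coefficients are therefore bounded by $K$, which gives

$$\sum_{|S|=j}\partial_SF(y)\le K\qquad(y\in\Omega,\ 1\le j\le r).\tag{8}$$

All summands are non-negative. Taking $y=0$, we get $\sum_{|T|\le r}|\hat F(T)|\le K$.

For $|S|=r$, put $q_S=\partial_SF$. A polynomial $q$ of degree at most $d$ satisfies $\|q\|_2\le e^d\|q\|_1$ under the uniform distribution on the vertices [15, Theorem 9.22]. Since $q_S\ge0$, its coefficient vector has Euclidean length at most $e^d\hat F(S)$. By Cauchy–Schwarz, its coefficients of degree less than $d$ have absolute sum at most $Km^{(d-1)/2}\hat F(S)$. Summing over $S$ proves (6). If $d=1$, then $q_S$ is affine and non-negative on the cube, so its linear coefficients have absolute sum at most $\hat F(S)$. This proves the extension.

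Now let $d\ge2$. For each $S$, choose a symmetric $H_S$ with $\|H_S\|\le c_d$ and

$$\langle A^{\otimes d}Q_S,H_S\rangle=-c_d\|A^{\otimes d}Q_S\|_*.$$

Let $Z_S$ be the corresponding vector from Lemma 2, and set

$$p=\lceil(k+1)\log_2m\rceil,\qquad L=8p^{(d-1)/2},\qquad Y_S=AZ_S/L,\qquad Y_0=Ag/L.$$

Since $q_S$ has degree at most $d$, the moment identities give

$$c_dL^{-d}\,\|A^{\otimes d}Q_S\|_*=\mathbb Eq_S(Y_0)-\mathbb Eq_S(Y_S).\tag{9}$$

We next bound the contribution from outside $\Omega$. Let $Y$ be $Y_0$ or $Y_S$. The covariance matrices of $g$ and $Z_S$ are at most $2I$, so every coordinate of $Y$ has second moment at most $4/L^2$. A Gaussian polynomial $P$ of degree at most $d-1$ satisfies $\|P\|_p\le(p-1)^{(d-1)/2}\|P\|_2$ [16, Chapter 5]. Hence every coordinate of $2Y$ has $p$-th absolute moment at most $2^{-p}$.

The coefficients of $q_S$ are bounded by 1, and $p\ge d$. For $y\notin\Omega$ we thus have $|q_S(y)|\le Km^d\sum_i|2y_i|^p$. It follows that

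$$\mathbb E\big[|q_S(Y)|\,\mathbb I(Y\notin\Omega)\big]\le Km^{d+1}2^{-p}\le Km^{-r}.\tag{10}$$

As $q_S\ge0$ on $\Omega$, (10) implies $\mathbb Eq_S(Y_S)\ge-Km^{-r}$. The vector $Y_0$ does not depend on $S$, so (8) and (10) imply $\sum_S\mathbb Eq_S(Y_0)\le K$. Summing (9) over the at most $m^r$ sets $S$ now bounds the left side of (7) by $KL^d$, as required. ∎

### 5.3 The Upper Bound

For a symmetric matrix $A\succeq I$, let $\mathcal G_A$ consist of all functions $\mathcal C_F$ such that $F$ is multilinear of degree at most $k$ and satisfies (6) and (7). If $d=1$, we impose only the extended form of (6), and $A$ plays no role. Define

$$\Sigma(x)=\int_0^1s_t(x)s_t(x)^\top dt,\qquad\hat\Sigma=\frac1n\sum_{j=1}^n\Sigma(x^{(j)}).$$

These matrices are positive semidefinite and have unit diagonal.

**Lemma 3.** *If $\hat\Sigma\preceq\theta A^2$ with $\theta\ge1$, then $\operatorname{Rad}(\mathcal G_A)\le K\sqrt{\theta\Lambda m^{d-1}/n}$.*

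*Proof.* We use the following bound [17, Theorem 1.5]. If $B_j$ are $n_1\times n_2$ matrices, and both $\sum_jB_jB_j^\top$ and $\sum_jB_j^\top B_j$ have norm at most $v$, then

$$\mathbf P\Big(\Big\|\sum_j\sigma_jB_j\Big\|_{\rm op}\ge u\Big)\le(n_1+n_2)\,e^{-u^2/(2v)}.\tag{11}$$

Insert (5) into (2). The scalar case of (11) and a union bound give

$$\mathbb E\max_{|T|\le k}\Big|\sum_j\sigma_j\,\mathcal C_{\chi_T}(x^{(j)})\Big|\le K\sqrt{n\log m}.$$

By (6), the first sum in (5) therefore contributes at most $K\sqrt{m^{d-1}(\log m)/n}$. If $d=1$, the same argument covers all of $F$.

For $d\ge2$, put $w_{jt}=A^{-1}s_t(x^{(j)})$. Then

$$|w_{jt}|^2\le m,\qquad\sum_j\int_0^1w_{jt}w_{jt}^\top\,dt\preceq\theta nI.$$

Define the symmetric tensors

$$G_S=\sum_j\sigma_j\int_0^1\chi_S(s_t(x^{(j)}))\,w_{jt}^{\otimes d}\,dt.$$

The second sum in (5) contributes $\binom kr^{-1}\sum_S\langle A^{\otimes d}Q_S,G_S\rangle$ to $\sum_j\sigma_j\mathcal C_F(x^{(j)})$. By (7), this is at most

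$$K_0(\log m)^{d(d-1)/2}\max_S\|G_S\|.\tag{12}$$

Write a flattening of $G_S$ with $a$ row indices, $1\le a<d$, as $\sum_j\sigma_jB_j$. Jensen's inequality gives

$$B_jB_j^\top\preceq\int_0^1|w_{jt}|^{2(d-a)}(w_{jt}w_{jt}^\top)^{\otimes a}\,dt\preceq m^{d-1}\Big(\int_0^1w_{jt}w_{jt}^\top\,dt\Big)\otimes I^{\otimes(a-1)}.$$

The same holds for $B_j^\top B_j$, with $d-a$ in place of $a$. So (11) applies with $v=\theta nm^{d-1}$. A union bound over all $S$ and $a$, followed by integration of the tail, yields

$$\mathbb E\max_S\|G_S\|\le K\sqrt{\theta nm^{d-1}\log m}.$$

Together with (12), this proves the lemma. ∎

Given any $n$ instances, take $A=(I+\hat\Sigma)^{1/2}$. Its rows have length $\sqrt2$, so $\mathcal F_{k,r}\subseteq\mathcal G_A$ by Proposition 1. Lemma 3 with $\theta=1$ proves (4).

If the instances are shattered with margin $\gamma$, their Rademacher complexity is at least $\gamma$, and hence $n\le K\Lambda m^{d-1}/\gamma^2$. Theorem 1 also gives $n\le Km^k$. This proves the upper bound in Theorem 2.

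### 5.4 The Lower Bound

We perturb a symmetric capacity by a random polynomial. Its derivatives are controlled by an estimate of Kahane–Salem–Zygmund type [18].

*Construction.* Let $b=\lfloor m/(2k)\rfloor$, $\delta=10^{-3}$ and $0<\tau\le\frac12$. Put

$$N=\big\lfloor\min\{b^{d-1}/\tau^2,\ \delta b^k\}\big\rfloor\ \ge4.$$

Arrange $2kb$ of the coordinates into $k$ blocks, where block $l$ consists of $b$ pairs $(s_{li},s'_{li})$. Choose independent uniform signs $\sigma_j$ and $z_{jli}$ for $j\le N$, $l\le k$, $i\le b$. Let $v_j$ be the vertex with $s_{li}=z_{jli}$, $s'_{li}=-z_{jli}$, and all remaining coordinates equal to $-1$. Define

$$u_{jl}(s)=\frac1{2b}\sum_{i=1}^bz_{jli}(s_{li}-s'_{li}),\qquad P(s)=\sum_{j=1}^N\sigma_j\prod_{l=1}^ku_{jl}(s).$$

The polynomial $P$ is multilinear of degree at most $k$, and $P(\mathbf 1)=P(-\mathbf 1)=0$.

*Derivatives.* Fix a vertex $s$. The variables $u=u_{jl}(s)$ are independent, symmetric and bounded by 1, and they satisfy $\mathbb Ee^{\lambda u}\le e^{\lambda^2/(2b)}$. In particular, $\mathbb Eu^2\le1/b$ and $\mathbb E[u^2e^{bu^2/8}]\le K/b$. We claim that a product $\xi=u_1\cdots u_a$ of $a\ge d$ distinct such variables satisfies

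$$\mathbb Ee^{\lambda\xi}\le\exp(K\lambda^2b^{-d})\qquad(|\lambda|\le b/2).\tag{13}$$

For $a=1$ this is immediate. For $a\ge2$, integrating over $u_1$ bounds the left side by $\mathbb Ee^w$, where

$$w=\lambda^2u_2^2\cdots u_a^2/(2b)\le bu_2^2/8.$$

Since $e^w\le1+we^w$, independence gives $\mathbb Ee^w\le1+K\lambda^2b^{-a}$, and (13) follows.

Let $1\le|S|\le r$. The derivative $\partial_SP$ vanishes unless the elements of $S$ lie in distinct blocks. In that case, $(2b)^{|S|}\partial_SP(s)$ is a sum of $N$ independent variables, each distributed like a product $\xi$ with $a=k-|S|\ge d$. Apply (13) with $\lambda=\pm\tau b$, for which $N\lambda^2b^{-d}\le b$. Markov's inequality gives

$$\mathbf P\big((2b)^{|S|}|\partial_SP(s)|>K_1/\tau\big)\le2e^{(K-K_1)b}.$$

There are at most $4^m$ pairs $(S,s)$, and $m\le4kb$. For a sufficiently large $K_1=K_1(k)$, we conclude that with probability at least $3/4$,

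$$\tau\,|\partial_SP(s)|\le K_1(2b)^{-|S|}\quad\text{for all vertices $s$ and all }1\le|S|\le r.\tag{14}$$

*Capacities.* Let $\mu_0$ have Möbius mass $\frac1r\binom mj^{-1}$ on each $j$-set, for $1\le j\le r$. Then $\partial_SF_{\mu_0}\ge cm^{-|S|}$ on the cube whenever $1\le|S|\le r$. So there is $c_1=c_1(k)>0$ such that, whenever (14) holds,

$$F=F_{\mu_0}+c_1\tau P$$

satisfies (1). Since $F(-\mathbf 1)=0$ and $F(\mathbf 1)=1$, it represents a $k$-additive, $r$-monotone capacity.

Every $v_j$ has exactly $kb$ positive coordinates, so $\beta=F_{\mu_0}(v_j)$ does not depend on $j$. The model $\mathcal C_F-\beta\in\mathcal F_{k,r}$ therefore takes the value $c_1\tau P(v_j)$ at the binary instance $(\mathbf 1+v_j)/2$.

*Shattering.* We have $u_{jl}(v_j)=1$, and hence

$$\mathbb E(P(v_j)-\sigma_j)^2=(N-1)b^{-k}\le\delta.$$

Call $j$ *bad* if $\sigma_jP(v_j)<\frac12$. Each $j$ is bad with probability at most $4\delta$. So with probability at least $3/4$, at most $16\delta N$ indices are bad. We can thus fix $z$ such that, for at least $2^{N-1}$ sign vectors $\sigma$, both this property and (14) hold.

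Let $h$ denote binary entropy. There are at most $2^{h(16\delta)N}$ possible sets of bad indices. Choose the most frequent one, keep only the sign vectors that produce it, and delete its coordinates. The number of distinct patterns that remain is at least

$$2^{N-1-h(16\delta)N-16\delta N}\ge2^{N/2}>\sum_{i\le N/10}\binom Ni.$$

By the Sauer–Shelah lemma [10, Lemma 6.10], these patterns shatter more than $N/10$ of the remaining coordinates. Each pattern is realized there with margin $c_1\tau/2$. Taking $\gamma_0=c_1/4$ and $\tau=2\gamma/c_1$ completes the proof of Theorem 2. ∎

*Remark 1.* For $k=3$ and $r=1$, the usual $\ell_1$ argument would give (4) if $\sum_T|\mathbf m(T)|$ were always at most about $\sqrt m$. In fact, this sum can be as large as $cm^{3/4}$.

To see this, let $m=p^2$ for an odd prime $p$. Index the attributes by pairs $j=(a,b)\in\mathbb F_p^2$, and let $e_j\in\mathbb C^p$ have entries $p^{-1/2}\exp(2\pi\mathrm i(at^2+bt)/p)$. These vectors form $p$ mutually unbiased bases, one for each $a$. Put

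$$W(s)=\sum_js_j(e_je_j^*-I/p),\qquad\Phi(s)=\operatorname{tr}W(s)^3+3p\sum_js_j.$$

On the cube, $\operatorname{tr}W^2\le p^2$, so $\partial_j\Phi=3e_j^*W^2e_j-3\operatorname{tr}W^2/p+3p\ge0$. Also $W(\pm\mathbf 1)=0$. The values of $\frac12+\Phi/(6p^3)$ at the vertices thus define a 3-additive capacity.

A triple from three different bases has Möbius mass $8p^{-3}(\operatorname{Re}\zeta-p^{-2})$, where $\zeta$ is the cyclic product of the three inner products, and $|\zeta|=p^{-3/2}$. By the Gauss sum formula, the phase of $\zeta$ is a non-degenerate quadratic function of the third vector's parameter $b$. So it takes each of $p$ equally spaced values at most twice as $b$ varies. A constant fraction of all triples therefore has mass at least $cp^{-9/2}$ in absolute value, for a total of at least $cm^{3/4}$.

*Remark 2.* Grabisch and Labreuche [6] propose to work with the convex hull of the $\{0,1\}$-valued $k$-additive capacities, whose number is polynomial in $m$. By the finite-class bound on Rademacher complexity, that model has margin dimension at most $K(\log m)/\gamma^2$. For $k\ge3$ and large $m$, Theorem 2 shows that it is far less expressive than the full $k$-additive model.

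## 6 The Sample Complexity of the Choquet Integral

Let $n_{k,r}(\varepsilon)$ be the smallest sample size with which some learner achieves expected excess risk at most $\varepsilon$ relative to $\mathcal F_{k,r}$, for the absolute loss and every distribution.

**Theorem 3.** *For $0<\varepsilon\le\gamma_0/10$,*

$$c\,\frac{m^{k-r-1}}{\varepsilon^2}\ \le\ n_{k,r}(\varepsilon)\ \le\ K\,\frac{\Lambda\,m^{k-r-1}}{\varepsilon^2}.$$

*The upper bound holds for every loss as in Section 3 and is attained by empirical risk minimization over $\mathcal F_{k,r}$. For fixed $k$ and an efficiently computable loss, it is also attained by an algorithm that runs in time polynomial in $m$ and $1/\varepsilon$.*

*Proof.* The claim about empirical risk minimization follows from (4).

For the lower bound, we use Assouad's method [19]. Take $N\ge cm^{d-1}$ instances that are shattered with margin $\gamma_0$. The evaluation vectors of $\mathcal F_{k,r}$ form a compact convex set whose support function is at least $\gamma_0\|\cdot\|_1$. This set therefore contains $[-\gamma_0,\gamma_0]^N$.

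Put $\alpha=5\varepsilon/\gamma_0\le\frac12$ and draw $\omega\in\{\pm1\}^N$ uniformly. Generate each example by choosing $x^{(j)}$ uniformly among the $N$ instances, with $y=\gamma_0\omega_j$ with probability $(1+\alpha)/2$ and $y=-\gamma_0\omega_j$ otherwise. The optimal predictions $\gamma_0\omega_j$ are realized in $\mathcal F_{k,r}$. A prediction $u$ with $\omega_ju\le0$ has conditional excess risk at least $\alpha\gamma_0$.

The two sample distributions obtained by flipping one $\omega_j$ have Kullback–Leibler divergence at most $3n\alpha^2/N$. If $n\le N/(6\alpha^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. Every learner then misses each sign with probability at least $1/4$. Its expected excess risk is at least $\alpha\gamma_0/4>\varepsilon$, which proves the lower bound.

The efficient algorithm draws two independent samples of size $n=\lceil K\Lambda m^{d-1}/\varepsilon^2\rceil$, with matrices $\hat\Sigma$ and $\hat\Sigma'$. It computes $A=(I+\hat\Sigma)^{1/2}$ from the first sample. It then minimizes the empirical risk on the second sample over $\mathcal G_A\supseteq\mathcal F_{k,r}$. For $d=1$, the class does not depend on $A$, and Lemma 3 gives the claimed risk directly. For $d\ge2$, Lemma 3 bounds the expected excess risk by

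$$K\sqrt{\mathbb E[\theta]\,\Lambda m^{d-1}/n},\qquad\text{where }\ \theta=\max\{1,\|A^{-1}\hat\Sigma'A^{-1}\|_{\rm op}\}\le m.$$

Let $\Gamma=I+\mathbb E\Sigma(x)$. The positive semidefinite matrices $\Gamma^{-1/2}(I+\Sigma(x))\Gamma^{-1/2}$ have mean $I$ and norm at most $m+1$. By the matrix Chernoff inequality [17, Theorem 1.1], an average of $n$ independent copies lies between $I/2$ and $2I$, except with probability at most $2m\,e^{-n/(8m+8)}$. If both samples satisfy these bounds, then $\hat\Sigma'\preceq2\Gamma\preceq4A^2$. Since $n\ge Km\log m$, we obtain $\mathbb E\theta\le5$. The expected excess risk is thus at most $\varepsilon/2$ if the constant in the definition of $n$ is large enough.

Finally, $\|\cdot\|_*$ is the value of a semidefinite program of size $m^{O(k)}$. The coefficient vectors allowed in $\mathcal G_A$ form a convex body that lies between centered balls of radii $m^{-O(k)}$ and $m^{O(k)}$. The ellipsoid method therefore minimizes the empirical risk to accuracy $\varepsilon/2$ in polynomial time. ∎

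*Remark 3.* Suppose that labels $y\in\{\pm1\}$ are separated with margin $\gamma$ by some model in $\mathcal F_{k,r}$. Apply Theorem 3 with the loss $\max\{0,\gamma-yf(x)\}$. It shows that $K\Lambda m^{k-r-1}/(\gamma\varepsilon)^2$ examples suffice for expected classification error $\varepsilon$.

## 7 Concluding Remarks

The VC dimension of the Choquet integral equals its number of free parameters and is blind to monotonicity. The margin dimension is not. For $k$-additive capacities, it has order $m^{k-2}$ at a small fixed margin, and it reaches order $m^k$ only at margins of about $1/m$, up to logarithmic factors. In this precise sense, the constraints that define a capacity act as a regularizer.

Three questions remain open. First, our bounds differ by the factor $\Lambda$. Second, we have not tracked the dependence of the constants on $k$, so Theorems 2 and 3 concern fixed $k$ and large $m$. Third, the polynomial-time learner may return a model that is not monotone, whereas minimization over $\mathcal F_{k,r}$ returns a capacity but involves exponentially many constraints. We do not know whether a capacity can be learned in polynomial time from the same number of examples.

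## References

1. M. Grabisch. *Set Functions, Games and Capacities in Decision Making.* Springer, 2016.
2. A. Fallah Tehrani, W. Cheng, K. Dembczyński, and E. Hüllermeier. Learning monotone nonlinear models using the Choquet integral. *Machine Learning*, 89:183–211, 2012.
3. E. Hüllermeier and A. Fallah Tehrani. On the VC-dimension of the Choquet integral. In *Proceedings IPMU*, 2012.
4. S. Abbaszadeh and E. Hüllermeier. Machine learning with the Sugeno integral: The case of binary classification. arXiv:2007.03046, 2020.
5. P. Miranda, E.F. Combarro, and P. Gil. Extreme points of some families of non-additive measures. *European Journal of Operational Research*, 174:1865–1884, 2006.
6. M. Grabisch and C. Labreuche. On the convex hull of k-additive 0-1 capacities and its application to model identification in decision making. *Fuzzy Sets and Systems*, 451, 2022.
7. A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. In *Proceedings STOC*, 2022.
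8. G. Biau. Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.
9. A. Chateauneuf and J.-Y. Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of Möbius inversion. *Mathematical Social Sciences*, 17:263–283, 1989.
10. S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.
11. J.A. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262:2272–2288, 2012.
12. A.I. Fleishman. A method for simulating non-normal distributions. *Psychometrika*, 43:521–532, 1978.
13. G. Peccati and M.S. Taqqu. *Wiener Chaos: Moments, Cumulants and Diagrams.* Springer, 2011.
14. M. Charikar and A. Wirth. Maximizing quadratic programs: Extending Grothendieck's inequality. In *Proceedings FOCS*, 2004.
15. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
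16. S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.
17. J.A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.
18. J.-P. Kahane. *Some Random Series of Functions.* Cambridge University Press, 2nd edition, 1985.
19. A.B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
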